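\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fb}{\bar F}
\newcommand{\one}{\mathbf{1}}

\title{Overlapping Customers in Overloaded $GI/D/n+GI$ Queues:\\ The Interarrival Tail Selects the Steady State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how many customers a virtual customer meets in an overloaded $n$-server queue with renewal arrivals, constant service times and abandonment. We assume that the interarrival distribution has unbounded support and a tail index $\alpha\in(1,\infty]$, and that the patience distribution is Lipschitz, strictly increasing and has finite mean. We prove that, as $n\to\infty$, the scaled stationary queue converges to the equilibrium of its fluid model if and only if $\alpha=\infty$. This case includes exponential, Weibull and lognormal interarrival times. For a power tail of any index $\alpha>1$, the limit is instead a random periodic fluid orbit, in which the service completion rate alternates between zero and the arrival rate. We identify its law through an explicit Markov chain. The number of overlaps then has a standard deviation of order $n$, and with exponential patience its mean exceeds the Erlang-A formula at leading order.
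\end{abstract}

\section{Introduction}

If every service at a crowded facility takes exactly the same time, can one predict how many people a visitor will meet? Counts of this kind determine the workload of contact tracing and enter measures of infection risk, see for example Kang et al.\ \cite{KDDW} and Newman and Pender \cite{NP}. Pender and Palomo \cite{PP} find the distribution of the count in infinite server queues, and Ko and Xu \cite{KX} approximate the total overlap time in many-server queues.

Our starting point is the work of Ko, Pender and Xu \cite{KPX} on the Erlang-A queue. Suppose that there are $n$ servers of rate one, the arrival rate is $n\lambda>n$, and the abandonment rate is $\theta$. Letting first $n$ and then time tend to infinity, they find that the mean number of overlaps per server tends to
\begin{equation}\label{erlangA}
\lambda+\frac{\lambda}{\theta}\log\lambda+1+\frac{\lambda-1}{\theta}.
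\end{equation}
They ask how general arrival, service and patience distributions affect the virtual waiting time and the overlaps. They also observe that the scaled count stays random, because it depends on the visitor's own service time. Constant service is therefore the case in which one can hope to predict the count itself.

The standard prediction for an overloaded queue with general distributions is the equilibrium of Whitt's fluid model \cite{W}. It depends on the arrival process only through its rate, and for exponential patience it gives \eqref{erlangA} again. Convergence of stationary distributions to this equilibrium was studied by Kang and Ramanan \cite{KR}. Atar, Kang, Kaspi and Ramanan \cite{AKKR} proved it when the service hazard rate is decreasing or is bounded away from zero and infinity. These conditions exclude constant service. The stationary limits for constant and lattice service in \cite{JMM,GM} concern critically loaded queues without abandonment.

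The closest earlier work is that of Liu and Whitt \cite{LW11} on the overloaded $GI/D/n+GI$ queue. They show that the stochastic system has a unique stationary distribution, whereas its fluid model has uncountably many periodic orbits. The fluid model also has one equilibrium, which is not approached from any other state. Thus the fluid dynamics do not tell us which state a large stationary queue occupies, and we know of no published result that identifies it.

We show that the answer depends on the far tail of the interarrival distribution. While all servers are busy, their completion times repeat with period one, and only a rare idle period can change the pattern. When the tail is rapidly varying, idle periods are short and they even the pattern out. When the tail is a power, one long interarrival time idles a positive fraction of the servers. These servers restart as a group and stay together until another such event.

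\subsection{Main Contributions of the Paper}

Under Assumptions (A1) and (A2) below, which are the tail and patience conditions of the abstract, we obtain the following results for the overloaded queue with constant service.
\begin{itemize}
\item For every tail index $1<\alpha<\infty$, we identify the joint limit of the stationary server phases, virtual waiting time, queue length and number of overlaps (Theorem \ref{thm:power}). The limiting fluid state is almost surely different from the equilibrium.
\item For $\alpha=\infty$, we prove convergence to the fluid equilibrium (Theorem \ref{thm:rapid}). One argument covers light and heavy tails, and it requires no large deviation rate function.
\item We deduce that the scaled number of overlaps concentrates if and only if $\alpha=\infty$. For exponential patience, \eqref{erlangA} is the limiting stationary mean when $\alpha=\infty$ and is strictly too small otherwise (Corollary \ref{cor}).
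\end{itemize}

\subsection{Organization of the Paper}

Section \ref{sec:model} defines the model, constructs the random fluid orbit, and studies a single server queue that we use for comparison. Section \ref{sec:overlaps} proves the two limit theorems and applies them to the mean and variance of the number of overlaps. Section \ref{sec:conc} concludes with some open questions.

\section{The $GI/D/n+GI$ Queueing Model}\label{sec:model}

There are $n$ servers, service is first come first served, and every service time equals one. Arrivals form a stationary renewal process $N$ with interarrival times $\xi_i/n$. The $\xi_i$ are copies of a positive random variable $\xi$ with $\E\xi=1/\lambda$, where $\lambda>1$. We call the open interval between two consecutive arrivals a \emph{gap}.

Patience times are i.i.d.\ copies of $\tau$ and are independent of the arrivals. Their distribution function is $F$, and $\Fb=1-F$. A customer's \emph{deadline} is her arrival time plus her patience time. She abandons unless her service begins before the deadline. Throughout the paper we assume the following.
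\begin{itemize}
\item[(A1)] The variable $\xi$ has unbounded support, and for some $\alpha\in(1,\infty]$,
\[
\lim_{x\to\infty}\frac{\Prob(\xi>tx)}{\Prob(\xi>x)}=t^{-\alpha}\qquad\text{for every }t>1,
\]
where $t^{-\infty}=0$.
\item[(A2)] $F(0)=0$, $F$ is strictly increasing on $[0,\infty)$ and Lipschitz with constant $\ell$, and $\E\tau<\infty$.
\end{itemize}
The tail is called regularly varying if $\alpha<\infty$ and rapidly varying if $\alpha=\infty$. The waiting time $w^*$ and the number in system $q^*$ at the fluid equilibrium are given by
\[
\lambda\Fb(w^*)=1,\qquad q^*=1+\lambda\int_0^{w^*}\Fb(x)\,dx .
\]
We also put $g_0=3+\lambda\E\tau$. Constants denoted by $c$ or $C$ do not depend on $n$.

Call a customer \emph{admitted} if she will eventually be served. Let $A_k$ and $T_k$ be the arrival time and the start of service of the $k$th admitted customer. We may assign admitted customers to the servers cyclically. The server of customer $k$ then becomes free at $D_k=T_{k-n}+1$, and
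\begin{equation}\label{recursion}
A_k=\text{first arrival after $A_{k-1}$ with deadline}>D_k,\qquad T_k=\max\{A_k,D_k\}.
\end{equation}
Let $K(t)$ and $B(t)$ count the admitted arrivals and the service starts up to time $t$, and let $W(t)$ be the virtual waiting time. Then
\begin{equation}\label{counts}
B(t)=\min\{K(t),\,B(t-1)+n\},\qquad W(t)=(D_{K(t)+1}-t)^+ .
\end{equation}
All servers are busy exactly when $W(t)>0$. The function $V(t)=t+W(t)$ is nondecreasing, and an arrival at $t$ is admitted if and only if her deadline exceeds $V(t-)$. The server workloads $R_j(t)=(D_{K(t)+j}-t)^+$, $1\le j\le n$, satisfy
\begin{equation}\label{workloads}
W(t)=R_1(t)\le\dots\le R_n(t)\le R_1(t)+1 .
\end{equation}
Finally, $Q(t)$ is the number in system, and $J(t)$ is the number of customers who have arrived by $t$ and have a deadline after $t$.

We begin with two preliminary results. The first uses Borovkov's method of renovating events \cite{Bo}.

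\begin{lemma}\label{lem:basic}
We have $W(t)\le1+J(t)/n$ and $Q(t)\le n+J(t)$, and the queue has a unique stationary version. For fixed $t$, $J(t)/n$ is bounded in $L^2$ and converges in probability to $\lambda\E\tau$. This holds both for stationary arrivals and when there is an arrival at time zero.
\end{lemma}

\begin{proof}
At most $J(t)$ customers are waiting at time $t$, and each admitted one has $T_k=T_{k-n}+1$. This gives the two bounds.

Given the arrival times, $J(t)$ is a sum of independent indicators with total mean $\int_{(-\infty,t]}\Fb(t-s)\,dN(s)$. The number of arrivals in any unit interval has $L^2$ norm at most $Cn$, and $\sum_{j\ge0}\Fb(j)<\infty$. The claims about $J$ now follow from the renewal law of large numbers.

By \eqref{workloads}, a gap that starts at $s$ and is longer than $2+J(s)/n$ empties the system. This event depends only on the input, and it has positive probability because $\xi$ is unbounded. By ergodicity such gaps occur infinitely often in both time directions. They determine the stationary version.
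\end{proof}

From now on the queue is stationary. We say that the input is \emph{$\varepsilon$-regular} on an interval if, for every subinterval $(s,t]$ and every nondecreasing function $v$,
\[
\Big|\#\{\text{arrivals }x\in(s,t]\text{ with deadline}>v(x)\}-n\lambda\int_s^t\Fb(v(x)-x)\,dx\Big|\le\varepsilon n .
\]
On such an interval, the choice $v(x)=V(x-)$ gives
\begin{equation}\label{admission}
\Big|K(t)-K(s)-n\lambda\int_s^t\Fb(W(x))\,dx\Big|\le\varepsilon n .
\end{equation}

\begin{lemma}\label{lem:regular}
Fix $\varepsilon>0$.
\begin{itemize}
\item[(a)] The input is $\varepsilon$-regular on any fixed bounded interval with probability tending to one. This also holds when there is an arrival at time zero.
\item[(b)] Let $\alpha<\infty$. For all sufficiently small $\delta>0$, the following holds with probability tending to one. Every closed interval in $[-n^\alpha,1]$ of length $x\le1$ contains at most $n(\lambda x+\varepsilon)$ arrivals, and the input is $\varepsilon$-regular on it unless it meets a gap longer than $\delta$.
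\end{itemize}
\end{lemma}

\begin{proof}
Divide time into cells $(x_i,x_{i+1}]$ of a small length $\zeta$. Call a cell good if its number of arrivals is within $n\zeta^2$ of $n\lambda\zeta$, and the empirical distribution function of their patience times is uniformly within $\zeta$ of $F$. A good cell contributes an error of at most
\[
Cn\zeta^2+n\lambda\zeta\big[F(v(x_{i+1})-x_i)-F(v(x_i)-x_{i+1})\big].
\]
The bracket is at most $F(v(x_{i+1})-x_{i+1})-F(v(x_i)-x_i)+2\ell\zeta$, and these differences telescope. Consider an interval of bounded length whose interior cells are good and whose two end cells have at most $n(\lambda\zeta+\zeta^2)$ arrivals each. Its total error is $O(n\zeta)$, uniformly in $v$. Part (a) follows from the law of large numbers and the Glivenko--Cantelli theorem.

For (b), Chernoff's bound for the lower tail of a sum of $\xi_i$ shows that a cell has too many arrivals with probability $O(e^{-cn})$. By the Dvoretzky--Kiefer--Wolfowitz inequality, a cell with enough arrivals violates the patience condition with probability $O(e^{-cn})$.

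Now let $\delta\le\zeta^2/(2\lambda)$. Suppose that a cell meets no gap longer than $\delta$ and has fewer than $m=\lceil n(\lambda\zeta-\zeta^2)\rceil$ arrivals. The $m$ interarrival times following its first arrival then satisfy $\sum_{i\le m}\min\{\xi_i,n\delta\}\ge n(\zeta-\delta)$. For large $n$, this exceeds the mean of the sum by at least $x=n\zeta^2/(3\lambda)$. If $1<p<\min\{\alpha,2\}$, the sum has variance $s^2=O(n^{3-p})$. Bennett's inequality \cite{Be} bounds the probability by
\[
\Big(\frac{e s^2}{x\,n\delta}\Big)^{x/(n\delta)}=O\big(n^{-(p-1)\zeta^2/(3\lambda\delta)}\big).
\]
This is $o(n^{-\alpha})$ when $\delta$ is small. A union bound over the $O(n^\alpha)$ cells completes the proof.
\end{proof}

\subsection{Fluid Analysis}

Let $\mathcal G$ be the family of $1$-periodic sets $\Gamma\subset\mathbb R$ that, viewed on the circle $\mathbb R/\Z$, are finite unions of arcs $[s,t)$ of total length $1/\lambda$. We think of services as ending at rate $\lambda$ on $\Gamma$ and at rate zero elsewhere, and we put $\Sigma_\Gamma(t)=\lambda\int_0^t\one_\Gamma(x)\,dx$. The differential equation below is the head-of-line waiting time equation of Liu and Whitt \cite{LW12} for this completion rate.

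\begin{proposition}\label{prop:orbit}
For each $\Gamma\in\mathcal G$, the equation
\begin{equation}\label{ode}
y'(t)=1-\frac{\one_\Gamma(t)}{\Fb(y(t))}
\end{equation}
has a unique nonnegative $1$-periodic solution $y_\Gamma$. Define
\[
v_\Gamma(t)=\sup\{x:x-y_\Gamma(x)\le t\},\quad w_\Gamma(t)=v_\Gamma(t)-t,\quad q_\Gamma(t)=1+\lambda\int_0^{y_\Gamma(t)}\Fb(x)\,dx.
\]
Then $\delta_0\le w_\Gamma\le w^*+1$, where $\delta_0=w^*e^{-\lambda\ell}$, and $v=v_\Gamma$ satisfies
\begin{equation}\label{balance}
\Sigma_\Gamma(v(t))-\Sigma_\Gamma(v(s))=\lambda\int_s^t\Fb(v(x)-x)\,dx .
\end{equation}
Conversely, let $v$ be nondecreasing on $(-\infty,u)$, with $v(t)-t$ nonnegative and bounded. If $v$ satisfies \eqref{balance} at its continuity points, then $v=v_\Gamma$ on $(-\infty,u)$ outside a countable set.
\end{proposition}

\begin{proof}
The right side of \eqref{ode} is locally Lipschitz in $y$, at most one, and nonnegative at $y=0$. Nonnegative solutions therefore exist for all later times. If $y>w^*$ throughout $[0,1]$, then $y(1)\le y(0)$. Otherwise $y(1)\le w^*+1$. Hence the continuous map $y(0)\mapsto y(1)$ has a fixed point in $[0,w^*+1]$.

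A periodic solution satisfies $\int_0^1\one_\Gamma/\Fb(y)\,dt=1$, so it takes the value $w^*$. We have $y'\le1$ everywhere and $y'\ge-\lambda\ell y$ when $y\le w^*$. It follows that $\delta_0\le y\le w^*+1$.

The function $x-y(x)$ is continuous, with derivative $\one_\Gamma(x)/\Fb(y(x))\ge0$, and $v_\Gamma$ is its right-continuous inverse. Thus $w_\Gamma(t)=y(v_\Gamma(t))$, which gives the bounds on $w_\Gamma$. A change of variables gives \eqref{balance}.

For the converse, $\Sigma_\Gamma\circ v$ and $\Sigma_\Gamma\circ v_\Gamma$ extend to Lipschitz functions $k$ and $k_\Gamma$ whose difference is bounded. Wherever $k-k_\Gamma\ge\zeta>0$, we have $v-v_\Gamma\ge\zeta/\lambda$. Since $F$ is strictly increasing, \eqref{balance} gives $(k-k_\Gamma)'\le-c(\zeta)<0$ almost everywhere on this set. A positive difference would therefore grow without bound backward in time, which is impossible. By symmetry, $k=k_\Gamma$.

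This function is strictly increasing, and only countably many level sets of $\Sigma_\Gamma$ contain more than one point. So $v=v_\Gamma$ outside a countable set. This also proves the uniqueness of $y_\Gamma$.
\end{proof}

We next describe what an interruption of the arrivals during $(u,u+g)$ does to $\Gamma$. The waiting customers run out at time $v_\Gamma(u)$. Servers that finish between $v_\Gamma(u)$ and $u+g$ stop, and they restart when arrivals resume. Accordingly, we define
\begin{equation}\label{Phi}
\Gamma'=\Gamma\setminus\big([v_\Gamma(u),u+g)+\Z\big),\qquad
\Phi(\Gamma,u,g)=\Gamma'\cup\big([u+g,u+g+z)+\Z\big),
\end{equation}
where $z\ge0$ is the least number that restores the length $1/\lambda$ per period. The removed interval is empty if $g\le w_\Gamma(u)$.

\begin{proposition}\label{prop:chain}
Let $\alpha<\infty$ and $0<\delta\le\delta_0$. Let the $u_j$ be uniform on $[0,1)$ and let $\Prob(\gamma_j>x)=(x/\delta)^{-\alpha}$ for $x\ge\delta$, with all these variables independent. The Markov chain
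\[
\Gamma_j=\Phi(\Gamma_{j-1},u_j,\gamma_j)
\]
has a unique stationary law $\pi_\alpha$ on $\mathcal G$. This law is invariant under rotations and does not depend on $\delta$.
\end{proposition}

\begin{proof}
Markov's inequality gives $w^*\le\lambda\E\tau$, so $w_\Gamma+1<g_0$. If $\gamma_j>g_0$, then $\Gamma'$ is empty and $\Gamma_j$ is the single arc starting at $u_j+\gamma_j$, whatever $\Gamma_{j-1}$ was. The unique stationary law is obtained by running the chain from the last such step. The transition kernel commutes with rotations, so this law is invariant under them. Steps with $\gamma_j\le\delta_0$ change nothing, so $\delta$ only affects a holding probability that is the same in every state.
\end{proof}

\subsection{A Single Server Comparison}

Consider a queue with the same input law and one server whose service time is $1/n$. This is a single server queue with impatience, as in \cite{BBH}. Its workload $Y(t)$ jumps by $1/n$ at an arrival with $\tau>Y(t-)$, and decreases at unit rate while it is positive. Let $\mathcal B$ and $\mathcal I$ be a busy period and the following idle period, where only idle periods of positive length count. Let $p_n=\Prob(Y(0)=0)$ in steady state, and write $\Prob^0$ for the stationary law seen by an arrival.

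\begin{lemma}\label{lem:single}
For large $n$, the following statements hold.
\begin{itemize}
\item[(a)] For each $\gamma>0$ there are $y_\gamma$ and $C_\gamma$ with $\Prob^0(Y>y)\le C_\gamma e^{-\gamma n(y-y_\gamma)}$ for all $y$.
\item[(b)] $p_n\ge e^{-Cn}$, and the mean number of arrivals in a busy period is at most $e^{Cn}$.
\item[(c)] $\Prob(\mathcal B>1)\ge c>0$.
\item[(d)] If $\alpha=\infty$, then $\E\mathcal I\to0$.
\item[(e)] The mean number of idle servers in the $n$-server queue is at most $np_n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X_i$ be the value of $nY$ just before arrival $i$, so that
\[
X_{i+1}=\big(X_i+\one\{\tau_i>X_i/n\}-\xi_i\big)^+ .
\]
Choose $y_\gamma$ so that $\rho=(1+e^\gamma\Fb(y_\gamma))\,\E e^{-\gamma\xi}<1$. Then
\[
\E[e^{\gamma X_{i+1}}\mid X_i]\le\rho e^{\gamma X_i}+1+e^{\gamma(ny_\gamma+1)} .
\]
Since $\xi$ is unbounded, this gives positive recurrence, and it gives (a).

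By (a), $X_i\le n(y_1+1)$ with probability at least $1/2$. If the next $\lceil n(y_1+1)\rceil+1$ values of $\xi$ all exceed $2$, the last of these gaps contains an idle time of at least $1/n$. So a fraction at least $e^{-Cn}$ of all gaps contain that much idle time, which proves (b).

For (c), consider the random walk with steps $\one\{\tau_i>w^*/2\}-\xi_i$, which have positive mean. The increment of $X$ is at least this step when $X_i\le nw^*/2$, and is always at least this step minus one. The busy period therefore cannot end until the walk becomes negative or falls by more than $nw^*/2-1$ from an earlier value. The walk stays positive forever with positive probability. With probability tending to one, its first $\lceil2\lambda n\rceil$ steps contain no such fall and take more than one time unit.

For (d), fix $t>1$. For large $x$ we have $\Prob(\xi>tx)\le\Prob(\xi>x)/(2t)$. Summing over the intervals $[t^jx,t^{j+1}x]$ gives $\E[\xi-x\mid\xi>x]\le2(t-1)x$. Thus, for each $\zeta>0$, this mean excess is at most $C_\zeta+\zeta x$ for all $x\ge0$.

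Let $Y^*$ be the workload just after the last arrival of the busy period. Given $Y^*=y$, the idle period is distributed as $\xi/n-y$ given $\xi>ny$. Hence $\E\mathcal I\le C_\zeta/n+\zeta\E Y^*$. By (a) and (b), $\Prob(Y^*>y)\le Ce^{Cn-n(y-y_1)}$, so $\E Y^*$ is bounded. This proves (d).

For (e), start both queues empty with the same input, and mark single server quantities with a prime. We claim that $A_k\le A_k'$ and $T_k\le T_k'$. If this holds for smaller indices, then $D_k\le T'_{k-n}+1\le T'_k$ for $k>n$, while for $k\le n$ a server is free from the start. The customer who arrives at $A'_k>A_{k-1}$ has a deadline after $T_k'$. So \eqref{recursion} gives $A_k\le A_k'$ and $T_k\le T'_k$. The throughput of the $n$-server queue, which equals its mean number of busy servers, is therefore at least $n(1-p_n)$.
\end{proof}

We will need to know how the single server queue behaves on its way to a rare idle period. For this we use a change of measure of the type of Doob's $h$-transform. Fix a positive integer $H$ and $\beta\in(0,1]$. For the stationary queue, let
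\[
\sigma=\inf\{t\ge H:Y(t)=0\},\qquad Z=e^{-(\sigma-H)/\beta},\qquad d\Pt=\frac{Z}{\E Z}\,d\Prob .
\]
Since $Z\le1$, every event $E$ satisfies
\begin{equation}\label{tiltbound}
\Prob(E)\ge\E Z\cdot\Pt(E).
\end{equation}

\begin{lemma}\label{lem:tilt}
Let $\alpha=\infty$. There are an integer $C_0$ and a constant $C_1$, independent of $H$ and $\beta$, with the following properties as $n\to\infty$.
\begin{itemize}
\item[(a)] $p_n/\E Z\to0$, and $\Pt(\sigma\le H+\beta)\ge1-e^{-1}$.
\item[(b)] With $\Pt$-probability tending to one, $Y\le C_0$ on $[0,H+1]$, each interval $(j,j+1]$ with $j=0,\dots,H$ has at most $C_0n$ arrivals, and the first arrival $t_1$ after time zero satisfies $t_1\le C_0$.
\item[(c)] For large $n$, consider any customer who arrives after time zero. Under $\Pt$, given her arrival time and all earlier input, her patience time has a density with respect to $F$ that lies in $[1/C_1,C_1]$.
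\end{itemize}
\end{lemma}

\begin{proof}
Busy periods longer than one end at rate $\Prob(\mathcal B>1)\,p_n/\E\mathcal I$, and at most one of them ends in $[H,H+\beta]$. Hence
\[
\E Z\ge e^{-1}\beta\,\Prob(\mathcal B>1)\,p_n/\E\mathcal I ,
\]
and Lemma \ref{lem:single}(c) and (d) give $p_n/\E Z\to0$. By stationarity, $\E[Z;\sigma>H+\beta]\le e^{-1}\E Z$. This proves (a).

We also have $\E Z\ge p_n\ge e^{-Cn}$. Take $C_0$ large. By Lemma \ref{lem:single}(a) and Chernoff's bound, the first two conditions in (b) fail with $\Prob$-probability $o(e^{-Cn})$. If $Y(0)\le C_0$ and $t_1>C_0$, then $Y(C_0)=0$, an event of probability $p_n=o(\E Z)$. Now \eqref{tiltbound} gives (b).

The law of a patience time drawn after $\sigma$ is unchanged. For an arrival at a time $s<\sigma$, let $\varphi(s,y)$ be the conditional mean of $Z$ when the workload just after this arrival is $y$. The density in (c) is proportional to $\varphi\big(s,Y(s-)+\one\{\tau>Y(s-)\}/n\big)$. It is therefore enough to prove that $\varphi(s,y')\ge\varphi(s,y)/C_1$ whenever $|y-y'|\le1/n$.

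Run workloads $Y$ and $Y'$ from $y$ and $y'$ with the same input. If only one of them admits a customer, it is the lower one, so they stay within $1/n$ of each other. In particular, $Y'(\sigma)\le1/n$. With probability $\Prob(\xi>2)$, independently of the past, the gap that follows the first arrival after $\sigma$ is longer than $2/n$. In that case $Y'$ vanishes at some time in $[\sigma,\sigma+3/n]$. Thus
\[
\varphi(s,y')\ge\Prob(\xi>2)\,e^{-3/(n\beta)}\varphi(s,y),
\]
and we may take $C_1=2/\Prob(\xi>2)$.
\end{proof}

\section{The Number of Overlaps}\label{sec:overlaps}

As in \cite{KPX}, a virtual customer who never abandons arrives at time zero. She meets everyone who is present, and everyone who arrives before her service ends. Her number of overlaps is
\[
O=Q(0)+N(W(0)+1)-N(0).
\]
We also consider the \emph{phase measure} $\nu_n$. This is the empirical distribution on $\mathbb R/\Z$ of the $n$ remaining service times at time zero, with the value zero for an idle server. Equivalently, it is the empirical distribution of the $R_j(0)$ modulo one.

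\subsection{Regularly Varying Interarrival Times}

In this subsection $\alpha<\infty$. Rare large jumps can move a system among the attractors of its deterministic limit according to a Markov chain. This picture is familiar from heavy-tailed perturbations of dynamical systems, see Imkeller and Pavlyukevich \cite{IP}. Here there is a continuum of neutral orbits, so we must also exclude a slow drift among them between the jumps. The next lemma does this.

Fix $\varepsilon>0$ such that $\lambda(1-2\ell\varepsilon e^{\ell})-\varepsilon>1$. Then fix $\delta\le\delta_0$ for which Lemma \ref{lem:regular}(b) holds. We call a gap \emph{long} if it is longer than $\delta$.

\begin{lemma}\label{lem:noidle}
Suppose that the event of Lemma \ref{lem:regular}(b) occurs and that the system is empty just before a time $e_0\ge-n^\alpha$. If $[t-1,t]\subset[e_0,1]$ meets no long gap, then $W(t)>0$.
\end{lemma}

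\begin{proof}
Count customers from $e_0$. Iterating \eqref{counts} gives $B(t)=\min_{j\ge0}\{K(t-j)+jn\}$. The number of service starts in an interval $I$ is therefore at most the largest number of arrivals in any of the sets $(I-j)\cap[e_0,\infty)$, $j\ge0$. So a closed interval in $[e_0,1]$ of length $x\le1$ contains at most $n(\lambda x+\varepsilon)$ starts.

Suppose that $W(t)=0$, and let $s\in[t-1,t]$. All customers admitted in $(s,t]$ start service in $[s+W(s),t]$. By \eqref{admission},
\[
\lambda\int_s^t\Fb(W(x))\,dx-\varepsilon\le\lambda\big(t-s-W(s)\big)+\varepsilon .
\]
Hence $W(s)\le2\varepsilon+\ell\int_s^tW(x)\,dx$. Gronwall's inequality gives $W\le2\varepsilon e^{\ell}$ on $[t-1,t]$. By \eqref{admission} and the choice of $\varepsilon$, more than $n$ customers are then admitted in $(t-1,t]$. They all start service in this interval, which contradicts \eqref{counts}.
\end{proof}

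\begin{theorem}\label{thm:power}
Let $\lambda>1$, and assume (A1) with $1<\alpha<\infty$ and (A2). Let $\Gamma$ have the law $\pi_\alpha$. In steady state, as $n\to\infty$,
\[
\Big(\nu_n,\,W(0),\,\frac{Q(0)}n,\,\frac On\Big)\Rightarrow
\Big(\lambda\one_\Gamma(x)\,dx,\ w_\Gamma(0),\ q_\Gamma(0),\ q_\Gamma(0)+\lambda\big(1+w_\Gamma(0)\big)\Big).
\]
\end{theorem}

\begin{proof}
\textbf{STEP 1: The long gaps.} Since $n\Prob(\xi>n\delta)\to0$ and $\E\xi<\infty$, a fixed bounded interval meets no long gap with probability tending to one. Read the arrival process backward from the last arrival before time zero. The lengths of the long gaps are i.i.d., and by (A1) their law converges to that of $\gamma_j$ in Proposition \ref{prop:chain}.

The stretches between long gaps are i.i.d.\ and independent of these lengths. Each is made of a geometric number of short gaps, with a mean that is much larger than $n$. So the length of a stretch tends to infinity in probability.

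Let $U$ be an independent uniform variable on $[0,1]$. Adding $\lfloor n\lambda U\rfloor$ to the geometric number changes its law by at most $n\lambda\Prob(\xi>n\delta)\to0$ in total variation. It also adds $U+o(1)$ to the length of the stretch, in probability. Hence this length is asymptotically uniform modulo one. The starting points of the long gaps are therefore asymptotically i.i.d.\ uniform modulo one and independent of their lengths.

Let $(u_0,e_0)$ be the last gap before time zero that is longer than $g_0$. Let $(u_j,e_j)$, $1\le j\le M$, be the later long gaps before zero, in chronological order. Their number, their lengths and their positions modulo one converge jointly in law. From the limiting variables, form
\[
\Gamma_0=[e_0,e_0+1/\lambda)+\Z,\qquad\Gamma_j=\Phi(\Gamma_{j-1},u_j,e_j-u_j).
\]
By the proof of Proposition \ref{prop:chain}, $\Gamma_M$ has the law $\pi_\alpha$.

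\smallskip\noindent
\textbf{STEP 2: Reduction to deterministic inputs.} The distance from $e_0$ to zero is of order $1/(n\Prob(\xi>ng_0))=n^{\alpha-1+o(1)}$ in probability. Seen backward from any $u_j$, the input is an ordinary renewal input. By Lemma \ref{lem:basic}, with probability tending to one the system is empty just before $e_0$, and so Lemma \ref{lem:noidle} applies.

Lemma \ref{lem:basic} also gives $W\le g_0$ at any fixed distance before $u_j$, with probability tending to one. Lemma \ref{lem:regular}(a) applies on bounded intervals just before $u_j$ and just after $e_j$. Here we use that conditioning $O(n)$ gaps to be short changes their joint law by $o(1)$. The same bounds hold around time zero.

By the extended continuous mapping theorem, it now suffices to treat a deterministic sequence of inputs with these properties, with errors tending to zero on bounded intervals. We may suppose that $M$ is constant and that the lengths and positions modulo one converge. By Lemma \ref{lem:noidle}, all servers are busy on $[e_j+1,u_{j+1}]$, where $u_{M+1}=1$. We prove by induction that the empirical distribution modulo one of the $n$ service starts in $(e_j,e_j+1]$ converges to $\lambda\one_{\Gamma_j}(x)\,dx$.

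\smallskip\noindent
\textbf{STEP 3: Before a long gap.} Assume the claim for $j-1$, and write $\Gamma=\Gamma_{j-1}$. Shift time by an integer so that $u_j$ and $e_j$ converge to $u$ and $e$. While all servers are busy, the start times repeat with period one. Let $\Sigma^n$ be the counting function of this periodic pattern. Number the customers so that $\Sigma^n(0)=0$ and $B=\Sigma^n$ on $[e_{j-1},u_j]$. Then $\Sigma^n/n\to\Sigma_\Gamma$ uniformly.

For $s\in[e_{j-1}+1,u_j]$, the time $V(s)$ is the point of the pattern with index $K(s)+1$. Therefore
\[
\Sigma^n(V(s)-)\le K(s)\le\Sigma^n(V(s)).
\]
Along a subsequence, $K/n$ converges locally uniformly to a $\lambda$-Lipschitz function $k$ that is constant on $[u,e]$. By Helly's theorem we may also assume that $V$ converges on $(-\infty,u)$ to a nondecreasing function $v$, at its continuity points. We have $0\le v(s)-s\le g_0$ and $k=\Sigma_\Gamma\circ v$ at these points. By \eqref{admission}, $v$ satisfies \eqref{balance}. Proposition \ref{prop:orbit} now gives $v=v_\Gamma$ outside a countable set, and hence $k(u)=\Sigma_\Gamma(v_\Gamma(u))$.

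\smallskip\noindent
\textbf{STEP 4: Across a long gap.} By \eqref{counts}, $B/n$ converges to a $\lambda$-Lipschitz function $b$ that satisfies $b=\min\{k,d\}$, where $d(t)=b(t-1)+1$. Since $k$ is constant on $[u,e]$,
\[
b(t)=\min\{k(u),\Sigma_\Gamma(t)\}\ \ (t\le e),\qquad
d(t)=\min\{k(u)+1,\Sigma_\Gamma(t)\}\ \ (t\le e+1).
\]
Let $\Gamma'$ be as in \eqref{Phi} with $g=e-u$, and let $|\Gamma'|$ be its length per period. The last display and $k(u)=\Sigma_\Gamma(v_\Gamma(u))$ show that
\[
d'=\lambda\one_{\Gamma'}\ \text{ on }(e,e+1),\qquad (d(e)-k(e))^+=1-\lambda|\Gamma'| .
\]
If $t>e$ and $k(t)<d(t)$, then $W(t)=0$ for large $n$. So \eqref{admission} gives $k'=\lambda\ge d'$ almost everywhere on this set. The function $(d-k)^+$ thus decreases at rate $\lambda(1-\one_{\Gamma'})$ until it vanishes, and it then stays at zero. It vanishes at the time $e+z$, with $z$ as in \eqref{Phi}.

It follows that $b'=\lambda$ on $(e,e+z)$ and $b'=\lambda\one_{\Gamma'}$ on $(e+z,e+1)$. That is, $b'=\lambda\one_{\Gamma_j}$ on $(e,e+1)$. This limit does not depend on the subsequence, so the claim holds for $j$. The case $j=0$ is the same argument, with $k=b=0$ before $e$ and with $\Gamma'$ empty.

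\smallskip\noindent
\textbf{STEP 5: Time zero.} Put $\Gamma=\Gamma_M$. The claim for $j=M$ gives the limit of $\nu_n$. Step 3 with $u=1$ shows that $V\to v_\Gamma$ at the continuity points in $(-\infty,1)$. By rotation invariance, zero is almost surely such a point. Hence $W(0)\to w_\Gamma(0)$.

The customers waiting at time zero are those with an arrival time $s\le0$, with $V(s-)>0$, and with a positive deadline. We have $v_\Gamma(s)<0$ for $s<-y_\Gamma(0)$ and $v_\Gamma(s)>0$ for $s>-y_\Gamma(0)$. Regularity of the input therefore gives $Q(0)/n\to q_\Gamma(0)$. Finally, $(N(t)-N(0))/n\to\lambda t$ uniformly on bounded intervals, which gives the limit of $O/n$.
\end{proof}

\subsection{Rapidly Varying Interarrival Times}

When $\alpha=\infty$, an idle period can be caused by one long gap, by many moderately long gaps, or by unusually impatient customers. We do not determine which cause dominates. We show instead that an uneven pattern would produce more idle time than Lemma \ref{lem:single}(e) allows. We measure unevenness by
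\[
\Delta(t)=\max_{1\le j\le n}\big(R_j(t)-j/n\big)-\min_{1\le j\le n}\big(R_j(t)-j/n\big)\in[0,1].
\]

\begin{proposition}\label{prop:even}
If $\alpha=\infty$, then $\Delta(0)\to0$ in probability.
\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,1)$. In Step 3 we choose an integer $H$ and a number $\delta\in(0,1)$, both independent of $n$. We use Lemma \ref{lem:tilt} with this $H$ and with $\beta=\delta/8$.

\smallskip\noindent
\textbf{STEP 1: The frozen system.} Write $R_j=R_j(0)$, and extend this sequence to all integers by $R_{j+n}=R_j+1$. It is nondecreasing by \eqref{workloads}. Put
\[
m=\min_j(R_j-j/n),\qquad\eta_k=R_k-k/n-m\ge0,
\]
and fix $k^*$ with $\eta_{k^*}=0$. The sequence $\eta$ has period $n$, has maximum $\Delta(0)$, and satisfies $\eta_{k+1}\ge\eta_k-1/n$. So if $\Delta(0)\ge\varepsilon$, then
\begin{equation}\label{manyeta}
\eta_k\ge\varepsilon/2\quad\text{for at least $\varepsilon n/2$ of any $n$ consecutive indices.}
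\end{equation}

Number the customers so that $K(0)=0$. The \emph{frozen system} sees the same input after time zero. Its $k$th admitted customer is the first arrival after its previous one whose deadline exceeds $R_k$. Let $K^f(t)$ count these customers. Since $D_k^+\ge R_k$ for $k\ge1$, induction in \eqref{recursion} gives $K\le K^f$. Define
\[
L(t)=\frac{K^f(t)+1}{n}+m-t .
\]
The frozen system admits an arrival at $t$ if and only if $\tau>L(t-)+\eta_{K^f(t-)+1}$.

Suppose that for some $t>0$,
\begin{equation}\label{target}
L(t)\le-\delta\qquad\text{and}\qquad t-R_{k^*}\in[\delta/4,\delta/2]+\Z .
\end{equation}
We claim that the actual servers are then idle for a total time of at least $n\delta^2/8$ during $[0,t]$. Choose $k\equiv k^*\pmod n$ with $t-R_k\in[\delta/4,\delta/2]$. As $R_k=k/n+m$, the first condition gives $K(t)+1\le k-\delta n/2$.

Consider the $\lceil\delta n/2\rceil$ largest indices $i\le k$. They belong to different servers, and they all exceed $K(t)$. The initial workload of the server of customer $i$, plus the work assigned to it during $(0,t]$, is at most $R_i\le t-\delta/4$. Each of these servers is therefore idle for at least $\delta/4$, which proves the claim.

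\smallskip\noindent
\textbf{STEP 2: A coupling.} Take a stationary $n$-server queue and an independent stationary single server queue $Y$. Let $t_1$ be the first arrival to the latter after time zero. Choose $s\in[0,1)$ such that
\[
s+H-t_1-R_{k^*}\in\delta/4+\Z,
\]
and let $s'$ be the first arrival to the $n$-server queue after $s$. Replace the input of the $n$-server queue after $s'$ by the input of $Y$ after $t_1$, shifted by $s'-t_1$. By the renewal property, the modified $n$-server queue still has the stationary law. We apply Step 1 to it.

Let $\Omega_0$ be the event that $\Delta(0)\ge\varepsilon$, that $W(0)\le g_0$, and that the \emph{original} $n$-server input has at most $3\lambda n$ arrivals in $[0,2]$ and no gap longer than $\delta/8$ meeting $[0,2]$. Then $\Prob(\Omega_0)=\Prob(\Delta(0)\ge\varepsilon)-o(1)$. Under $\Pt$, the event $\Omega_0$ has the same probability and is still independent of $Y$.

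We work on $\Omega_0$. For $t\ge t_1$, let
\[
G(t)=Y(t)-L(t+s'-t_1).
\]
Then $G(t_1)\ge-C_2$, where $C_2=g_0+3\lambda$. Between arrivals, $G$ is nondecreasing. At an arrival, write $Y$, $G$ and $\eta=\eta_{K^f+1}$ for the values just before it. Then $G$ jumps by
\[
+\tfrac1n\quad\text{if }\ Y<\tau\le Y-G+\eta,\qquad\qquad-\tfrac1n\quad\text{if }\ Y-G+\eta<\tau\le Y,
\]
and otherwise it does not move. A downward jump requires $G>0$, so $G\ge-C_2$ at all times.

Call an arrival \emph{favorable} if $Y\le C_0$, $\eta\ge\varepsilon/2$ and $G\le\varepsilon/4$. Condition on the whole original $n$-server queue and on the past of the single server input, including the current arrival time. By Lemma \ref{lem:tilt}(c), a downward jump has $\Pt$-probability at most $C_1\ell G^+$. At a favorable arrival, an upward jump has $\Pt$-probability at least
\[
\kappa=\frac1{C_1}\min_{0\le y\le C_0}\big(F(y+\varepsilon/4)-F(y)\big)>0 .
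\]
The compensated jumps form a martingale with increments of size at most $2/n$. By Doob's inequality, it is uniformly $o(1)$ in probability over its first $C_0(H+1)n$ steps. So outside a set of $\Pt$-probability $o(1)$, the event in Lemma \ref{lem:tilt}(b) occurs, and for all $t_1\le r<t\le H+1$,
\begin{equation}\label{drift}
G(t)-G(r)\ge\frac\kappa n\,\#\{\text{favorable arrivals in }(r,t]\}-\frac{C_1\ell}{n}\sum_{\text{arrivals }x\in(r,t]}G(x-)^+-o(1).
\end{equation}

\smallskip\noindent
\textbf{STEP 3: The difference becomes positive and stays positive.} Put
\[
\delta_1=\min\Big\{\frac\varepsilon4,\ \frac{\kappa\varepsilon}{4C_0C_1\ell}\Big\},\qquad H=H_1+C_0,
\]
where $H_1$ is a large integer. Suppose that $G\le\delta_1$ throughout $[C_0,H]$. Since $L=Y-G$ up to the time shift, the frozen system admits at least $n(H_1-C_0-C_2-1)$ customers during this interval. By \eqref{manyeta}, at least $(\varepsilon n/2)(H_1-C_0-C_2-2)$ of these arrivals are favorable. There are at most $C_0H_1n$ arrivals in all, so \eqref{drift} gives
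\[
1+C_2\ge\frac{\kappa\varepsilon}{2}(H_1-C_0-C_2-2)-\frac{\kappa\varepsilon}{4}H_1-o(1).
\]
We fix $H_1$ so large that this is false. Then $G>\delta_1$ at some time in $[C_0,H]$.

For fixed $x>0$ and large $n$, a passage of $G$ from $x$ down to $x/2$ takes at least $n/(3C_1\ell)$ arrivals. To see this, apply \eqref{drift} from the last downcrossing of $x$. The interval $(C_0,H+1]$ has at most $C_0(H_1+1)n$ arrivals. It therefore has room for at most $h=\lceil3C_0C_1\ell(H_1+1)\rceil$ successive halvings. We conclude that
\[
G\ge\delta:=2^{-h-1}\delta_1\quad\text{on }[H,H+1].
\]
These choices are not circular, because $C_0$ and $C_1$ do not depend on $H$ or $\beta$.

\smallskip\noindent
\textbf{STEP 4: Counting idle time.} Suppose also that $\sigma\le H+\beta$, and put $t=\sigma+s'-t_1\le H+3$. Since $Y(\sigma)=0$, we have $L(t)=-G(\sigma)\le-\delta$. Both $\sigma-H$ and $s'-s$ lie in $[0,\delta/8]$, so \eqref{target} holds by the choice of $s$.

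By Lemma \ref{lem:tilt}(a), all of this happens with $\Pt$-probability at least $(1-e^{-1})\Prob(\Omega_0)-o(1)$. We now bound the mean total idle time in $[0,H+3]$ from above by Lemma \ref{lem:single}(e), and from below by Step 1 and \eqref{tiltbound}. This gives
\[
(H+3)\,np_n\ \ge\ \frac{n\delta^2}{8}\,\E Z\,\big[(1-e^{-1})\Prob(\Omega_0)-o(1)\big].
\]
Since $p_n/\E Z\to0$, we obtain $\Prob(\Omega_0)\to0$, as required.
\end{proof}

\begin{theorem}\label{thm:rapid}
Let $\lambda>1$, and assume (A1) with $\alpha=\infty$ and (A2). In steady state, as $n\to\infty$,
\[
\Big(\nu_n,\,W(0),\,\frac{Q(0)}n,\,\frac On\Big)\to\big(dx,\ w^*,\ q^*,\ q^*+\lambda(1+w^*)\big)\quad\text{in probability.}
\]
\end{theorem}

\begin{proof}
The limit of $\nu_n$ follows at once from Proposition \ref{prop:even}. Let $X(t)=n^{-1}\sum_jR_j(t)-1/2$, so that $|X(t)-W(t)|\le\Delta(t)+1/n$. The process $X$ jumps by $1/n$ at each admission, and it decreases at a rate equal to the fraction of busy servers.

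Fix $T>0$. By stationarity, $\E\int_0^T\Delta(t)\,dt\to0$. The mean fraction of idle servers is at most $p_n$, which tends to zero by Lemma \ref{lem:tilt}(a). So \eqref{admission} and Lemma \ref{lem:regular}(a) give
\[
\sup_{0\le t\le T}\Big|X(t)-X(0)-\int_0^t\big(\lambda\Fb(X(s))-1\big)\,ds\Big|\to0\quad\text{in probability.}
\]
With probability tending to one, $X(0)\in[-1,g_0+1]$. Solutions of $x'=\lambda\Fb(x)-1$ converge to $w^*$, uniformly over initial values in this interval. By Gronwall's inequality, $X(T)$ lies in any given neighborhood of $w^*$ with probability tending to one, provided that $T$ is large enough. Since $X(T)$ and $X(0)$ have the same law, $W(0)\to w^*$.

By stationarity, $V(s)\to s+w^*$ for each $s$. The fraction of busy servers tends to one. The limits of $Q(0)/n$ and $O/n$ now follow as in Step 5 of the proof of Theorem \ref{thm:power}.
\end{proof}

\subsection{The Mean and Variance of the Number of Overlaps}

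We can now combine the two theorems.

\begin{corollary}\label{cor}
Let $\lambda>1$, and assume (A1) and (A2). In steady state, the following statements hold.
\begin{itemize}
\item[(a)] The variable $O/n$ converges in probability to a constant if and only if $\alpha=\infty$. The same is true of $W(0)$.
\item[(b)] If $\alpha<\infty$, then $cn^2\le\mathrm{Var}[O]\le Cn^2$ for some $c>0$ and all large $n$.
\item[(c)] Suppose that patience is exponential with rate $\theta$. Then $\E[O]/n$ converges. The limit equals \eqref{erlangA} if $\alpha=\infty$, and it is strictly larger if $\alpha<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Given the past at time zero, $N(t)-N(0)$ has second moment at most $Cn^2t^2$ for $t\ge1$. By Lemma \ref{lem:basic}, $O/n$ is therefore bounded in $L^2$, and its mean converges to the mean of its limit.

Let $\alpha<\infty$. For each $\Gamma\in\mathcal G$, the function $q_\Gamma$ is continuous. The function $w_\Gamma$ has an upward jump for each arc of the complement of $\Gamma$, because $x-y_\Gamma(x)$ is constant on such an arc. So neither $w_\Gamma$ nor $q_\Gamma+\lambda w_\Gamma$ is almost everywhere constant. By rotation invariance, we may replace time zero in Theorem \ref{thm:power} by an independent uniform time. The limits of $W(0)$ and $O/n$ thus have positive variance. Together with Theorem \ref{thm:rapid} and Fatou's lemma, this proves (a) and (b).

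For exponential patience, $w^*=\theta^{-1}\log\lambda$ and $q^*=1+(\lambda-1)/\theta$. Theorem \ref{thm:rapid} then gives \eqref{erlangA} when $\alpha=\infty$. When $\alpha<\infty$, equation \eqref{ode} becomes
\[
q_\Gamma'=\lambda(1-\one_\Gamma)-\theta(q_\Gamma-1).
\]
Integrating over one period gives $\E q_\Gamma(0)=q^*$. Equation \eqref{balance} over one period gives $\E e^{-\theta w_\Gamma(0)}=1/\lambda$. Since $w_\Gamma(0)$ is not constant, Jensen's inequality yields $\E w_\Gamma(0)>w^*$. The limit of $\E[O]/n$ exceeds \eqref{erlangA} by $\lambda(\E w_\Gamma(0)-w^*)>0$.
\end{proof}

\begin{remark}[Moment conditions]
No moment condition of finite order on the interarrival times guarantees convergence to the fluid equilibrium. Mix the exponential distribution with an arbitrarily small proportion of a Pareto distribution that has the same mean and an arbitrarily large index. The exponential distribution falls under Theorem \ref{thm:rapid}, and the mixture falls under Theorem \ref{thm:power}. For the mixture, the limiting completion rate vanishes during a fraction $1-1/\lambda$ of every period, whatever the proportion and the index.
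\end{remark}

\begin{remark}[Time scale]
For $\alpha<\infty$, the gaps that determine the stationary state are $n^{\alpha-1+o(1)}$ time units apart. Limit theorems on bounded time intervals cannot detect them. With positive probability, the limiting set $\Gamma$ is a single arc, which is the periodic orbit reached from an empty system.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have identified the fluid-scale limit of the stationary overloaded $GI/D/n+GI$ queue under Assumptions (A1) and (A2). For rapidly varying interarrival times, the limit is the fluid equilibrium, and the number of overlaps can be predicted with vanishing relative error. For regularly varying interarrival times, the limit is a random periodic orbit. A prediction interval of high coverage must then have a width of order $n$, and the limiting distribution can be sampled by running the chain of Proposition \ref{prop:chain} from its last reset.

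Several questions remain. Theorem \ref{thm:rapid} gives no rate of convergence, and it would be interesting to know how the size of the fluctuations depends on the tail for Weibull and lognormal interarrival times. We have not treated interarrival distributions without a tail index. Finally, one could let the service times have a small variance that depends on $n$, and ask how large it must be to destroy the periodic limit of Theorem \ref{thm:power}.

\end{document}
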